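# Stochastic Adaptive BFGS under Nondegenerate Noise: An Exact Sampling Condition for Convergence with Superlinear Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic adaptive BFGS method (SA-BFGS) is known to converge R-superlinearly when its sample sizes $m_k$ grow faster than every geometric sequence. We determine how much sampling the method needs. Suppose that the losses are uniformly smooth and strongly convex, their sample averages are standard self-concordant, and the gradient noise at the solution has a nonsingular covariance and a moment of order greater than two. For any deterministic sample sizes, SA-BFGS converges to the solution almost surely if and only if the exact minimizers of the sampled objectives do. In that case, each step multiplies the distance to the current sampled minimizer by a factor tending to zero. For bounded noise and nondecreasing sample sizes, the condition is $m_k/\log k\to\infty$. If $\sum_k1/m_k<\infty$, convergence and superlinear contraction hold for any noise of finite variance. This recovers the known theorem without assuming bounded iterates.

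## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}F(x)=\mathbb E_\xi f(x,\xi),$$
with solution $x^*$. At iteration $k$, the SA-BFGS method of Zhou, Gao, and Goldfarb (2017) averages $m_k$ fresh samples to form an objective $F_k$. It then takes one step on $F_k$, with the adaptive step size of Gao and Goldfarb (2016). The main theorem of Zhou et al. (Theorem C.1 in their supplement) gives almost sure R-superlinear convergence when $1/m_k\to0$ R-superlinearly. It assumes that the iterates stay in a fixed compact set on which the losses and their gradients are uniformly bounded.

To separate optimization error from sampling error, let $x_k^*$ minimize $F_k$ and define
$$Q_k=\frac{\|x_{k+1}-x_k^*\|}{\|x_k-x_k^*\|},\qquad 0/0=0 .$$
We say that the method *contracts superlinearly* if $Q_k\to0$. Without noise, this is Q-superlinear convergence. We show that convergence with superlinear contraction is governed by the condition
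$$\sum_k\mathbb P\big(\|\nabla F_k(x^*)\|>\epsilon\big)<\infty\quad\text{for every }\epsilon>0. \tag{S}$$

We keep the Hessian bounds and self-concordance of Zhou et al. and drop their compactness assumption. Sample sizes are deterministic. Results 1–3 also assume that $\nabla f(x^*,\xi)$ has a nonsingular covariance and a moment of order greater than two.

1. If (S) holds, then $x_k\to x^*$ and $Q_k\to0$ almost surely. If (S) fails, then $\mathbb P(x_k\to x^*)=0$ (Theorem 5.1). For bounded noise, $m_k\asymp\log k\log\log k$ suffices and $m_k\asymp\log k$ does not.
2. If (S) holds and $\sum_k1/m_k=\infty$, the BFGS matrices converge almost surely to $\nabla^2F(x^*)$ (Theorem 5.1).
3. Convergence to $x^*$ in probability holds if and only if $m_k\to\infty$ (Theorem 4.1).
4. If $\sum_k1/m_k<\infty$, then $x_k\to x^*$ and $\sum_kQ_k^2<\infty$ almost surely, for any noise of finite variance (Theorem 3.1).

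Section 6 derives convergence rates, with the theorem of Zhou et al. as a special case. The distance to $x^*$ remains limited by sampling error, but the quasi-Newton contraction needs far fewer samples than that theorem requires. We do not obtain an exact condition for singular covariances.

**Related work.** Most analyses of stochastic quasi-Newton methods control the eigenvalues of the matrices through regularization or limited memory (Mokhtari & Ribeiro, 2014; Byrd et al., 2016; Jalilzadeh et al., 2018). Xie, Byrd, and Nocedal (2020) show that a modified BFGS method with bounded errors reaches a neighborhood of the solution. The superlinear analysis of Zhou et al. follows Griewank and Toint (1982) and uses summable errors. Near the threshold (S), the errors need not be summable to any power. Logarithmic sample sizes appear in consistency results for variable-sample estimators (Homem-de-Mello, 2003) and sampled recursions (Pasupathy et al., 2018). Those results do not control a matrix that accumulates the errors of all previous steps.

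Our proof uses the potential of Byrd and Nocedal (1989), which also underlies explicit deterministic rates for BFGS (Jin et al., 2024); see Yu et al. (2025) for such rates with adaptive steps. We combine it with an exponential drift argument in the manner of Hajek (1982). The main observation is an alternative. If the iterate is far from $x^*$ relative to the noise, progress in the objective pays for the damage to the matrix. If it is close, the noise randomizes the gradient direction, and the update corrects the matrix with probability bounded away from zero.

## 2. The Sampling Framework

The function $f$ is measurable, three times continuously differentiable in $x$, and integrable in $\xi$. The function $F_k$ is the average of $f(\cdot,\xi)$ over $m_k\ge1$ i.i.d. samples, independent of all earlier samples. Write $g,G$ for the gradient and Hessian of $F$, and $g_k(\cdot),G_k(\cdot)$ for those of $F_k$. We abbreviate $g_k=g_k(x_k)$ and $G_k=G_k(x_k)$.

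**Assumptions:**

1. There are constants $L\ge\ell>0$ with $\ell I\preceq\nabla_x^2f(x,\xi)\preceq LI$ for all $x,\xi$.
2. Every realization of $F_k$ is standard self-concordant: $|D^3F_k(x)[h,h,h]|\le2(h^TG_k(x)h)^{3/2}$.
3. The vector $V=\nabla f(x^*,\xi)$ satisfies $\mathbb E\|V\|^2<\infty$.

These are in force throughout. They allow two differentiations under the expectation, so $\mathbb EV=0$. Put $\Sigma=\mathbb EVV^T$. The next assumption is used only where stated.

4. $\Sigma\succ0$, and $\mathbb E\|V\|^{2+\gamma}<\infty$ for some $\gamma>0$.

Since $\ell\|x_k^*-x^*\|\le\|g_k(x^*)\|\le L\|x_k^*-x^*\|$, the Borel–Cantelli lemmas show that (S) is equivalent to $x_k^*\to x^*$ almost surely.

**The method.** For a direction $d$ with $g_k^Td<0$, the adaptive step size is
$$t=\frac{\alpha}{1+\eta},\qquad\text{where}\quad\alpha=\frac{-g_k^Td}{d^TG_kd},\quad\eta=\frac{-g_k^Td}{\sqrt{d^TG_kd}} .$$
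Fix $x_0$, $B_0\succ0$ and $\beta\in(0,1)$, and write $H_k=B_k^{-1}$. The method tries $d=-H_kg_k$. If the Wolfe condition $g_k(x_k+td)^Td\ge\beta g_k^Td$ holds, it takes the *BFGS step* $s_k=td$ and sets
$$y_k=g_k(x_k+s_k)-g_k,\qquad B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}.$$
Otherwise it takes a *GD step*: $s_k$ is the adaptive step along $-g_k$, and $B_{k+1}=B_k$. If $g_k=0$, it takes a *null step*, with $s_k=0$ and $B_{k+1}=B_k$. In all cases $x_{k+1}=x_k+s_k$.

By an affine change of variables, we assume in all proofs that $x^*=0$ and $G(0)=I$. This changes $\ell$, $L$ and $Q_k$ by bounded factors and leaves BFGS steps invariant. The GD direction becomes $-Pg_k$ for a fixed $P\succ0$.

A constant is *global* if it depends only on $f$, the law of $\xi$, $\gamma$ and $\beta$. The letters $c,C$ denote positive global constants whose values may change. The symbols $\mathbb E_k,\mathbb P_k$ indicate conditioning on the $\sigma$-field $\mathcal F_k$ of the samples drawn before step $k$. A hat denotes truncation: $\hat a=\min\{a,1\}$.

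Let $p_k=-g_k^Ts_k$ and $r_k=(s_k^TG_ks_k)^{1/2}$. For a non-null step, let $\eta_k$ correspond to the direction used, and let $\theta_k$ be the angle between $-g_k$ and $s_k$. Then
$$r_k=\frac{\eta_k}{1+\eta_k},\quad p_k=\eta_kr_k=\frac{r_k^2}{1-r_k},\quad\frac{r_k}{\sqrt L}\le\|s_k\|\le\frac{r_k}{\sqrt\ell},\quad\frac{\|g_k\|\cos\theta_k}{\sqrt L}\le\eta_k\le\frac{\|g_k\|}{\sqrt\ell}. \tag{1}$$
These relations also hold for a rejected trial step. On GD steps, $\cos\theta_k\ge c$.

**Theorem 2.1** (Lemma 4.1.2 and Theorem 4.1.8, (Nesterov, 2004)). *Let $\phi$ be standard self-concordant on $\mathbb R^n$, and let $\|h\|_x^2=h^T\nabla^2\phi(x)h$. Then $|D^3\phi(x)[h_1,h_2,h_3]|\le2\prod_i\|h_i\|_x$. If $r=\|h\|_x<1$, then*
$$\phi(x+h)-\phi(x)-\nabla\phi(x)^Th\le-r-\log(1-r)\le\frac{r^2}{2(1-r)}. \tag{2}$$

Thus $G_k(\cdot)$ and its expectation $G(\cdot)$ are $2L^{3/2}$-Lipschitz. If $m_k\to\infty$, then (2) passes from $F_k$ to $F$ by the law of large numbers at fixed $x,h$.

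Put $\Delta_k=F(x_k)-F(0)$ and $R_k=\sqrt{1+\Delta_k}$. Assumption 1 gives
$$\tfrac\ell2\|x_k\|^2\le\Delta_k,\qquad2\ell\Delta_k\le\|g(x_k)\|^2\le2L\Delta_k. \tag{3}$$
We measure the sampling error by
$$\sigma_k=\frac{\|g_k-g_k(0)-g(x_k)\|}{R_k}+\|G_k-G(x_k)\|,\qquad\tau_k=\|g_k(0)\|+\sigma_k,\qquad X_k=\min\{\tau_k^2,1\}.$$
In particular,
$$\|g_k-g(x_k)\|\le R_k\tau_k,\qquad\|G_k-G(x_k)\|\le\tau_k. \tag{4}$$
The point $x_k$ is $\mathcal F_k$-measurable, and $\|\nabla f(x_k,\xi)-\nabla f(0,\xi)\|\le L\|x_k\|\le CR_k$. Hoeffding's inequality, applied to each entry, therefore gives
$$\mathbb P_k(\sigma_k>u)\le Ce^{-cm_ku^2}\qquad(u\ge0). \tag{5}$$
We also record that, for $Z\ge0$, integration of the tail gives
$$\mathbb P_k(Z>t)\le Ce^{-at}\ \text{ for all }t\ge0\quad\Longrightarrow\quad\mathbb E_ke^{aZ/(C+1)}\le2. \tag{6}$$

**Lemma 2.2.** *There is a global constant $M$ with the following properties. First, $\mathbb E_kX_k\le M/m_k$. Second, under Assumption 4, put $q=1+2/\gamma$. If $0\le\tilde X_k\le X_k$, $\lambda\ge0$ and $\mathbb E_ke^{q\lambda\tilde X_k}\le2$, then*
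$$\mathbb E_ke^{\lambda\tilde X_k}\le e^{M\lambda/m_k}.$$

*Proof.* The first claim follows from (5) and $\mathbb E\|g_k(0)\|^2=\operatorname{Tr}\Sigma/m_k$. Under Assumption 4, the Marcinkiewicz–Zygmund inequality gives $\mathbb E\|g_k(0)\|^{2+\gamma}\le Cm_k^{-1-\gamma/2}$. With (5), this bounds the conditional $L^{1+\gamma/2}$ norm of $X_k$ by $C/m_k$. The conjugate exponent is $q$, so Hölder's inequality yields
$$\mathbb E_ke^{\lambda\tilde X_k}\le1+\lambda\mathbb E_k\big[\tilde X_ke^{\lambda\tilde X_k}\big]\le1+2C\lambda/m_k.\qquad\blacksquare$$

## 3. Convergence of SA-BFGS with Summable Variances

We begin with a result that allows any covariance.

**Theorem 3.1.** *Suppose that Assumptions 1–3 hold and $\sum_k1/m_k<\infty$. With probability 1, $x_k\to x^*$, only finitely many GD steps occur, and $\sum_kQ_k^2<\infty$.*

The lemmas of this section require only $m_k\to\infty$, and will be used again later.

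**Lemma 3.2.** *There is a global $\bar\tau\in(0,1]$ such that the following hold whenever $\tau_k\le\bar\tau$. Write $e_k=\hat\Delta_k+\tau_k^2$.*

1. *$\min\{\|g_k\|^2,1\}+\|s_k\|^2\le Ce_k$.*
2. *On a GD step, $e_k\ge c$.*
3. *$R_{k+1}-R_k\le-p_k/(8R_k)+\frac12\tau_k\|s_k\|$.*
4. *For each global $c_*>0$ there is a global $C_*$ such that $\hat\Delta_k\le C_*(p_k/R_k+\tau_k^2)$ whenever the step is null or $\cos\theta_k\ge c_*$.*

*Proof.* If $\Delta_k\le1$, then (3) and (4) give $\|g_k\|\le\sqrt{2L\Delta_k}+\sqrt2\tau_k$. Otherwise $e_k\ge1$. Since $\|s_k\|\le C\min\{\|g_k\|,1\}$ by (1), part 1 follows.

For the trial step, the Wolfe condition reads $y^Ts\ge(1-\beta)(1+\eta)r^2$. Lipschitz continuity of the Hessian gives $y^Ts\ge r^2-Cr^3$. The condition therefore holds when $\eta$ is below a global constant. Its failure forces $\|g_k\|\ge c$, which proves part 2.

Part 3 is trivial for a null step. Otherwise, we claim that
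$$E:=F(x_{k+1})-F(x_k)-g(x_k)^Ts_k\le\tfrac34p_k .$$
If $\eta_k\ge L/\ell$, then
$$E\le\frac L2\|s_k\|^2\le\frac{L}{2\ell}\,\frac{p_k}{1+\eta_k}\le\frac{p_k}2.$$
If $\eta_k<L/\ell$, put $\nu=\bar\tau/\ell$. By (4), the $G(x_k)$-norm of $s_k$ is at most $(1+\nu)r_k$. Also $1-(1+\nu)r_k=(1-r_k)(1-\nu\eta_k)$, which is positive for small $\bar\tau$. Applying (2) to $F$, we obtain for small $\bar\tau$
$$E\le\frac{(1+\nu)^2}{2(1-\nu L/\ell)}\,p_k\le\tfrac34p_k .$$
This proves the claim. By (4), it follows that $\Delta_{k+1}-\Delta_k\le-p_k/4+R_k\tau_k\|s_k\|$. Concavity of the square root gives part 3.

For part 4, first suppose that $R_k\tau_k\ge\frac12\sqrt{2\ell\Delta_k}$. Then $\hat\Delta_k\le2\Delta_k/R_k^2\le C\tau_k^2$. In the opposite case, $\|g_k\|>\frac12\sqrt{2\ell\Delta_k}$, so the step is not null and $\eta_k\ge c\sqrt{\Delta_k}$. Hence $p_k=\eta_k^2/(1+\eta_k)\ge c\Delta_k/R_k$, and $p_k/R_k\ge c\hat\Delta_k$. ∎

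Following Byrd and Nocedal (1989), let $\psi(B)=\operatorname{Tr}B-\log\det B-n\ge0$. For $s^Tw>0$, define
$$\chi(s,w)=\frac{\|w\|^2}{s^Tw}-1-\log\frac{s^Tw}{\|s\|^2}.$$
Put $D_k=\chi(H_kg_k,g_k)$, with $D_k=0$ on null steps. On a BFGS step, $D_k=\chi(s_k,B_ks_k)$ and $\det B_{k+1}=\det B_k\cdot s_k^Ty_k/s_k^TB_ks_k$. Taking the trace of the update gives their identity
$$\psi(B_{k+1})-\psi(B_k)=\chi(s_k,y_k)-D_k. \tag{7}$$

**Lemma 3.3.** *If $\theta$ is the angle between $s$ and $w$, then*
$$-\log\cos^2\theta\le\chi(s,w)\le\frac{\|w-s\|^2}{s^Tw}.$$
*If $\chi(s,w)\le1$, then $\|w-s\|^2\le C\chi(s,w)\|w\|^2$.*

*Proof.* Scale so that $\|s\|=1$, and write $w=as+w^\perp$ with $w^\perp\perp s$. Then
$$\chi=\frac a{\cos^2\theta}-1-\log a=(a-1-\log a)+\frac{\|w^\perp\|^2}a.$$
The lower bound follows from $z-1\ge\log z$, and the upper bound from $\log a\ge1-1/a$. If $\chi\le1$, then $a$ lies in a fixed compact subset of $(0,\infty)$. There $(a-1)^2\le C(a-1-\log a)$ and $\|w\|\ge a\ge c$, which gives the last claim. ∎

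The next inequality holds on every path, at any distance from the solution and for any $B_k\succ0$.

**Lemma 3.4.** *There are global constants $c_1,K>0$ such that $W_k=c_1\big(\psi(B_k)+K(R_k-1)\big)\ge0$ satisfies, for every $k$,*
$$W_{k+1}\le W_k-c_1(\hat D_k+\hat\Delta_k)+X_k. \tag{8}$$

*Proof.* Write $\psi_k=\psi(B_k)$, and first suppose that $\tau_k\le\bar\tau$. On a BFGS step, $y_k=\bar G_ks_k$, where $\bar G_k=\int_0^1G_k(x_k+us_k)\,du$. We have
$$\|\bar G_k-I\|\le\min\{C,\ C\|s_k\|+\tau_k+C\|x_k\|\}.$$
Lemmas 3.2 and 3.3 give $\chi(s_k,y_k)\le\|\bar G_k-I\|^2/\ell\le C_1e_k$. By (7),
$$\psi_{k+1}-\psi_k\le-D_k+C_1e_k$$
on BFGS steps. Enlarge $C_1$ so that $C_1e_k\ge1$ on GD steps. Then $\psi_{k+1}-\psi_k\le-\hat D_k+C_1e_k$ for all three kinds of step.

On a BFGS step with $D_k\ge C_1+3$, we have $\psi_{k+1}-\psi_k\le-3+C_1\tau_k^2$. Every other step is null or has $\cos\theta_k\ge c_*$ for a global $c_*>0$, by Lemma 3.3. Take $K=8C_*(C_1+2)$, with $C_*$ from Lemma 3.2(4). In both cases,
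$$\psi_{k+1}-\psi_k-\frac{Kp_k}{8R_k}\le-\hat D_k-2\hat\Delta_k+C\tau_k^2.$$
Lemma 3.2(1) gives $\frac K2\tau_k\|s_k\|\le\hat\Delta_k+C\tau_k^2$. Combining these bounds with Lemma 3.2(3),
$$\psi_{k+1}-\psi_k+K(R_{k+1}-R_k)\le-\hat D_k-\hat\Delta_k+C_2X_k .$$

Now suppose that $\tau_k>\bar\tau$. The left side is at most a global constant, because $\chi(s_k,y_k)\le C$ on BFGS steps, $\|s_k\|\le\ell^{-1/2}$, and $\sqrt{1+F-F(0)}$ is $\sqrt{L/2}$-Lipschitz. Since $X_k\ge\bar\tau^2$, the inequality remains true after enlarging $C_2$. Take $c_1=1/C_2$. ∎

If $W_k\le1$, the eigenvalues of $B_k$ lie in a fixed compact subset of $(0,\infty)$, so $\|B_k-I\|^2+\|H_k-I\|^2\le C\psi(B_k)$. With Lemma 3.3, this gives
$$\|B_k-I\|^2+D_k+\Delta_k\le CW_k\qquad\text{whenever }W_k\le1. \tag{9}$$

The last ingredient is a sampled form of the criterion of Dennis and Moré (1974).

**Lemma 3.5.** *Let $\zeta_k=(\hat D_k+\hat\Delta_k+X_k)^{1/2}$. If $\zeta_k$ is below a suitable global constant, then step $k$ is not a GD step and $Q_k\le C\zeta_k$.*

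*Proof.* Lemma 3.2(2) excludes GD steps, and a null step has $Q_k=0$. On a BFGS step, $\ell\|x_k-x_k^*\|\le\|g_k\|\le C\zeta_k$. Thus $G_k(\cdot)=I+O(\zeta_k)$ on the segment from $x_k$ to $x_k^*$, and
$$g_k=(I+O(\zeta_k))(x_k-x_k^*).$$
By Lemma 3.3, $\|H_kg_k-g_k\|\le C\zeta_k\|g_k\|$. Hence $\alpha=1+O(\zeta_k)$, $\eta_k=O(\zeta_k)$, and the step size is $1+O(\zeta_k)$. Therefore $\|s_k+x_k-x_k^*\|\le C\zeta_k\|x_k-x_k^*\|$. ∎

*Proof of Theorem 3.1.* By Lemma 2.2, $\sum_kX_k<\infty$ almost surely. Summing (8) gives $\sum_k\zeta_k^2<\infty$. The conclusions follow from (3) and Lemma 3.5. ∎

## 4. Convergence of SA-BFGS in Probability

Assumption 4 is in force in this section and the next. We show that the noise itself keeps $W_k$ small when the variances are not summable.

**Theorem 4.1.** *Under Assumptions 1–4, $x_k\to x^*$ in probability if and only if $m_k\to\infty$. In that case $Q_k\to0$ in probability. If also $\sum_k1/m_k=\infty$, then $W_k\to0$ in probability.*

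We first settle necessity. Lévy's form of the Borel–Cantelli lemma states that events $E_k\in\mathcal F_{k+1}$ occur infinitely often almost surely on $\{\sum_k\mathbb P_k(E_k)=\infty\}$.

**Lemma 4.2.** *If $m_k\not\to\infty$, then $x_k$ does not converge to $x^*$ in probability, and $\mathbb P(x_k\to x^*)=0$.*

*Proof.* Some sample size occurs infinitely often; consider only those indices $k$. Since $\Sigma\succ0$, compactness of the unit sphere and Fatou's lemma give $a,b>0$ with $\mathbb P(|u^Tg_k(0)|>a)\ge b$ for all unit vectors $u$.

Let $u$ be a leading unit eigenvector of $H_k$. If $\|x_k\|\le a/(2L)$, then $|u^Tg_k|\ge a/2$ with conditional probability at least $b$. On that event,
$$\frac{g_k^TH_kg_k}{\|H_kg_k\|}\ge\left(\frac{g_k^TH_kg_k}{\|H_k\|}\right)^{1/2}\ge|u^Tg_k|\ge\frac a2.$$
By (1), $\|s_k\|$ is then bounded below by a positive constant, whichever direction is used. Hence, for some $\epsilon>0$,
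$$\mathbb P_k\big(\max\{\|x_k\|,\|x_{k+1}\|\}\ge\epsilon\big)\ge b$$
at all these indices. Taking expectations proves the first claim, and Lévy's lemma proves the second. ∎

For the rest of this section, assume that $m_k\to\infty$. The next lemma shows that the noise exposes an inaccurate matrix when the iterate is close to the solution.

**Lemma 4.3.** *There are global constants $C_3,c_2,\pi>0$ with the following property. Let $\delta\in(0,1]$ and $m_k\ge C_3/\delta$. On the event $\{W_k\ge\delta,\ c_1\hat\Delta_k\le(M+1)/m_k\}$,*
$$\mathbb P_k(\hat D_k\ge c_2\delta)\ge\pi .$$

*Proof.* For large $C_3$, the hypotheses give $\|x_k\|\le C/\sqrt{m_k}$ and $c_1\psi(B_k)\ge\delta/2$. We have $\psi(B)\le C\|B^{-1}-I\|^2$ when $\|B^{-1}-I\|\le\frac12$. Thus $H_k$ has a unit eigenvector $u$ whose eigenvalue differs from $1$ by at least $c\sqrt\delta$. On the event
$$|u^Tg_k|>\tfrac12\|g_k\|,$$
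we have $g_k\ne0$ and $\|H_kg_k-g_k\|\ge\frac c2\sqrt\delta\,\|g_k\|$. Lemma 3.3 then gives $\hat D_k\ge c_2\delta$.

It remains to bound the probability of this event from below, uniformly over unit vectors $u$, large sample sizes $m$, and points $\|x\|\le C/\sqrt m$. If no such bound existed, the probabilities would tend to zero along a deterministic sequence with $m\to\infty$, $u\to u_\infty$ and $\sqrt m\,x\to z$.

The sampled gradient at $x$, multiplied by $\sqrt m$, is the sum of three terms: $m^{-1/2}\sum_{i=1}^mV_i$, the vector $\sqrt m\,g(x)\to z$, and an error with second moment at most $L^2\|x\|^2\to0$. It therefore converges in law to $w\sim\mathcal N(z,\Sigma)$. The set $\{(u,w):|u^Tw|>\|w\|/2\}$ is open, so the lower limit of the probabilities is at least $\mathbb P(|u_\infty^Tw|>\|w\|/2)$. This is positive because $\Sigma\succ0$, a contradiction. ∎

Fix $\delta\in(0,1]$ and $\mathcal F_{k+1}$-measurable variables $0\le\tilde X_k\le X_k$. Define
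$$Y_k=\begin{cases}\tilde X_k-c_1(\hat D_k+\hat\Delta_k),&W_k\ge\delta,\\ \tilde X_k-(M+1)/m_k,&W_k<\delta.\end{cases}$$
Call a deterministic number $\lambda$ *admissible at $k$* if
$$1/\delta\le\lambda\le c_0m_k\qquad\text{and}\qquad\mathbb E_ke^{2q\lambda\tilde X_k}\le2\ \text{ almost surely}.$$
Here $c_0\le\min\{1/C_3,1/(M+1)\}$ is a positive global constant, fixed in the next proof.

**Lemma 4.4.** *If $\lambda$ is admissible at $k$, then $\mathbb E_ke^{\lambda\tilde X_k}\le e^{M\lambda/m_k}$ and $\mathbb E_ke^{\lambda Y_k}\le e^{-\lambda/m_k}$.*

*Proof.* The first bound follows from Lemma 2.2. It implies the second if $W_k<\delta$ or $c_1\hat\Delta_k>(M+1)/m_k$. Otherwise Lemma 4.3 applies. Since $\lambda\delta\ge1$, the Cauchy–Schwarz inequality and Lemma 2.2 give
$$\mathbb E_ke^{\lambda Y_k}\le\big(\mathbb E_ke^{2\lambda\tilde X_k}\big)^{1/2}\big(\mathbb E_ke^{-2c_1\lambda\hat D_k}\big)^{1/2}\le e^{M\lambda/m_k}\big(1-\pi+\pi e^{-2c_1c_2}\big)^{1/2}.$$
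The last factor is a global constant less than $1$. Choose $c_0$ so small that this factor is at most $e^{-(M+1)c_0}$. ∎

**Lemma 4.5.** *Let $\lambda$ be admissible at every index of a deterministic integer interval $J$, possibly infinite, and let $j\in J$. Then*
$$\mathbb P\Big(\sum_{i=a}^bY_i>\delta\text{ for some }a,b\in J\text{ with }a\le j\le b\Big)\le2e^{2M}e^{-\lambda\delta}.$$

*Proof.* We have $\lambda/m_i\le1$ on $J$. Moving backward from $j$, partition $J\cap[0,j]$ into consecutive intervals $I_0,I_1,\dots$ with $\sum_{i\in I_r}\lambda/m_i\in[1,2]$. The last interval may have a smaller sum. For $a\in I_r$ and $b\ge j$,
$$\sum_{i=a}^bY_i\le Z_{r,b}:=\sum_{i\in I_r}\tilde X_i+\sum_{\max I_r<i\le b}Y_i .$$
By Lemma 4.4 and successive conditioning, $\mathbb Ee^{\lambda Z_{r,j}}\le e^{2M-r}$. Moreover, $e^{\lambda Z_{r,b}}$ is a nonnegative supermartingale in $b\in J$, $b\ge j$. The maximal inequality gives $\mathbb P(\sup_bZ_{r,b}>\delta)\le e^{2M-r-\lambda\delta}$. Sum over $r$. ∎

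Two observations connect these sums to $W_k$. First, if $\tilde X_i=X_i$ and $m_i\ge(M+1)/\delta$ for $j\le i\le k$, then
$$W_{k+1}\le\max\Big\{W_j+\sum_{i=j}^kY_i,\ \ 2\delta+\max_{j\le a\le k}\sum_{i=a}^kY_i\Big\}. \tag{10}$$
Indeed, if $W_i\ge\delta$ throughout $[j,k]$, summing (8) gives the first bound. Otherwise let $a$ be the last index in $[j,k]$ with $W_a<\delta$. Then $W_{a+1}\le\delta+X_a\le2\delta+Y_a$, and summing (8) from $a+1$ gives the second.

Second, each fixed $\lambda\ge1/\delta$ is admissible at all $k$ beyond a deterministic index $j$, because $\mathbb E_ke^{2q\lambda X_k}\le1+e^{2q\lambda}M/m_k$. Thus $\exp\big(\lambda\sum_{i=j}^k(Y_i+1/m_i)\big)$ is a nonnegative supermartingale, and is almost surely bounded. Consequently,
$$\sum_k1/m_k=\infty\quad\Longrightarrow\quad\sum_{i=0}^kY_i\to-\infty\ \text{ almost surely}. \tag{11}$$

*Proof of Theorem 4.1.* By Lemma 4.2 and Theorem 3.1, only the case $m_k\to\infty$, $\sum_k1/m_k=\infty$ remains. Take $\tilde X_k=X_k$ and fix $\lambda\ge1/\delta$. Apply (10) from an index beyond which $\lambda$ is admissible. Its first term tends to $-\infty$ by (11). Applying Lemma 4.5 to the intervals ending at $k$, we obtain
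$$\limsup_k\mathbb P(W_{k+1}>3\delta)\le2e^{2M}e^{-\lambda\delta}.$$
Let $\lambda\to\infty$. Since $\delta$ is arbitrary, $W_k\to0$ in probability. Also $X_k\to0$ in probability, so (9) and Lemma 3.5 finish the proof. ∎

## 5. Almost Sure Convergence of SA-BFGS

This section contains the main theorem. It requires no monotonicity or regularity of the sample sizes.

**Theorem 5.1.** *Suppose that Assumptions 1–4 hold. Let $\{m_k\}$ be any deterministic sequence of positive integers, and let $x_0$ and $B_0\succ0$ be arbitrary.*

1. *If (S) holds, then with probability 1, $x_k\to x^*$, only finitely many GD steps occur, and $Q_k\to0$. If also $\sum_k1/m_k=\infty$, then $B_k\to\nabla^2F(x^*)$ with probability 1.*
2. *If (S) fails, then $\mathbb P(x_k\to x^*)=0$.*

Lemma 4.5 needs exponential moments, which $V$ may not have. We show that, after truncation, (S) supplies them on the required scale. The comparison with a single large sample in the proof goes back to Erdős (1949).

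**Lemma 5.2.** *Suppose that (S) holds. Then $m_k\to\infty$, and $N(m)=\#\{k:m_k\le m\}$ satisfies $\log N(m)=o(m)$. For every $A>0$ there are $\mathcal F_{k+1}$-measurable variables $0\le\tilde X_k\le X_k$ such that, almost surely, $\tilde X_k=X_k$ for all large $k$, and*
$$\mathbb E_k\exp\big(A\log N(m_k)\,\tilde X_k\big)\le2$$
*for all $k$ beyond a deterministic index.*

*Proof.* Since $\Sigma\ne0$, a sample size occurring infinitely often would violate (S). Hence $m_k\to\infty$, each $N(m)$ is finite, and $N(m)\to\infty$.

Write $|\cdot|$ for the maximum norm and $T(t)=\mathbb P(|V|>t)$. Fix $\epsilon\in(0,1)$, and put $\pi_k=\mathbb P(|g_k(0)|>\epsilon/2)$. This sequence is summable. By Chebyshev's inequality, for large $m$ we have $mT(\epsilon m)\le\frac14$, and any sum of at most $m$ copies of $V$ has norm at most $\epsilon m/2$ with probability at least $\frac34$. This yields two lower bounds on $\pi_k$ for large $k$.

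For the first, consider the event that one specified sample has norm above $\epsilon m_k$, no other sample does, and the sum of the others has norm at most $\epsilon m_k/2$. These $m_k$ events are disjoint, so $\pi_k\ge\frac12m_kT(\epsilon m_k)$. Thus
$$\sum_km_kT(\epsilon m_k)<\infty. \tag{12}$$

For the second, let $t\ge\epsilon$. Some signed coordinate vector $v$ has $\mathbb P(v^TV>t)\ge T(t)/(2n)$. Require $v^TV>t$ for the first $\lceil\epsilon m_k/t\rceil$ samples, and require the remaining sum to have norm at most $\epsilon m_k/2$. This gives
$$\pi_k\ge\frac12\left(\frac{T(t)}{2n}\right)^{\lceil\epsilon m_k/t\rceil}.$$
If $m_k\le m$ and $t\le\epsilon m$, the exponent is at most $2\epsilon m/t$. Summing over these $k$, and absorbing the finitely many exceptional indices, we find
$$N(m)\left(\frac{T(t)}{2n}\right)^{2\epsilon m/t}\le C_\epsilon,$$
where $C_\epsilon$ does not depend on $m$ or $t$. Once $N(m)\ge C_\epsilon^2$, it follows that
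$$T(t)\le2ne^{-\kappa t}\quad(\epsilon\le t\le\epsilon m),\qquad\text{where }\kappa=\frac{\log N(m)}{4\epsilon m}. \tag{13}$$

Fix $t_0>0$ with $T(t_0)>0$. For every small $\epsilon$, (13) at $t_0$ gives $\limsup_m\log N(m)/m\le C\epsilon$. Hence $\log N(m)=o(m)$. In particular, $\kappa\to0$ for fixed $\epsilon$, and for large $m$ the bound (13) also holds on $[0,\epsilon]$.

In the remainder, $m$ is large depending on $\epsilon$, but $c$ and $C$ do not depend on $\epsilon$. Put $V'=V\mathbf 1\{|V|\le\epsilon m\}$. By (13), $\mathbb Ee^{\kappa|V'|/2}\le1+2n$. Hölder's inequality and Assumption 4 then give
$$\mathbb E\big[|V'|^2e^{h|V'|}\big]\le C\qquad\text{for }0\le h\le\kappa/(2q).$$
Also $|\mathbb EV'|=|\mathbb E(V-V')|\le C/(\epsilon m)$. For such $h$ and every signed coordinate vector $v$, Taylor's formula yields
$$\mathbb Ee^{hv^TV'}\le\exp\Big(\frac{Ch}{\epsilon m}+Ch^2\Big).$$
Let $\bar V'$ be the average of $m$ copies of $V'$. For $u\in[0,1]$, apply Chernoff's bound with $h=c\kappa u$ and $c$ small. Since $\kappa\to0$,
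$$\mathbb P(|\bar V'|>u)\le2n\exp\big(-hmu+Ch/\epsilon+Cmh^2\big)\le4ne^{-c\kappa mu^2/2}.$$

Set $\tilde X_k=X_k$ if every sample at step $k$ has $|V|\le\epsilon m_k$, and $\tilde X_k=0$ otherwise. By (12), almost surely $\tilde X_k=X_k$ for all large $k$. The last bound with $m=m_k$, together with (5), gives
$$\mathbb P_k(\tilde X_k>t)\le C\exp\Big(-\frac{c\log N(m_k)}{\epsilon}\,t\Big)\qquad(t\ge0).$$
Choose $\epsilon$ small in terms of $A$ and apply (6). ∎

One consequence is that (S) implies
$$\sum_ke^{-\epsilon m_k}\le\sum_mN(m)e^{-\epsilon m}<\infty\qquad\text{for every }\epsilon>0. \tag{14}$$

*Proof of Theorem 5.1.* Suppose that (S) holds. By (S), (5) and (14), $\tau_k\to0$ almost surely. In view of Theorem 3.1, we may assume that $\sum_k1/m_k=\infty$.

Fix $\delta\in(0,1]$. Take $\tilde X_k$ from Lemma 5.2 with $A=4q/\delta$, and put
$$\lambda_k=\frac2\delta\log N(m_k).$$
Then $\lambda_k\to\infty$ and $\lambda_k=o(m_k)$. Hence there is a deterministic $k_1$ such that, for $k\ge k_1$, we have $\lambda_k\ge1/\delta$ and every $\lambda\in[1/\delta,\lambda_k]$ is admissible at $k$.

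For $j\ge k_1$, let $J_j$ be the largest integer interval in $[k_1,\infty)$ that contains $j$ and on which $m_i\ge m_j$. Since $N$ is nondecreasing, $\lambda_j$ is admissible throughout $J_j$. Let $E_j$ be the event of Lemma 4.5 for $J_j$ and $j$. Then
$$\sum_j\mathbb P(E_j)\le2e^{2M}\sum_jN(m_j)^{-2}\le2e^{2M}\sum_{i\ge1}i^{-2}<\infty,$$
because $N$ is at least $i$ at the $i$-th smallest sample size.

Almost surely, there is therefore an index $k_2\ge k_1$ from which on no $E_j$ occurs and $\tilde X_j=X_j$. Every interval $[a,b]$ with $a\ge k_2$ lies in $J_j$, where $j\in[a,b]$ minimizes the sample size. Hence $\sum_{i=a}^bY_i\le\delta$ for all such intervals. By (10) and (11), $\limsup_kW_k\le3\delta$. Letting $\delta\to0$ along a sequence gives $W_k\to0$ almost surely. Part 1 now follows from (9) and Lemma 3.5.

Suppose next that (S) fails. Choose $\epsilon>0$ such that $\pi_k=\mathbb P(\|g_k(0)\|>\epsilon)$ is not summable. By Lemma 4.2, we may assume that $m_k\to\infty$. Chebyshev's inequality forces $\sum_k1/m_k=\infty$, so $W_k\to0$ in probability by Theorem 4.1.

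By (9), we can choose $\delta>0$ so that $W_k\le\delta$ implies $L\|x_k\|\le\epsilon/2$ and $D_k\le1$. We have
$$\frac{\sum_{i\le k}\pi_i\mathbf 1\{W_i\le\delta\}}{\sum_{i\le k}\pi_i}\to1\quad\text{in }L^1 .$$
The numerator thus diverges almost surely. By Lévy's lemma, the event $\{W_k\le\delta,\ \|g_k(0)\|>\epsilon\}$ occurs infinitely often almost surely. On this event, $\|g_k\|\ge\epsilon/2$, and $\cos\theta_k\ge c$ for either kind of step. By (1), $\|s_k\|$ is bounded below by a positive constant. Therefore $\{x_k\}$ almost surely does not converge. ∎

Condition (S) can be made explicit in the usual cases.

**Corollary 5.3.** *Suppose that Assumptions 1–4 hold.*

1. *If $\mathbb Ee^{a\|V\|}<\infty$ for some $a>0$, then $x_k\to x^*$ almost surely if and only if $\sum_ke^{-\epsilon m_k}<\infty$ for every $\epsilon>0$. For nondecreasing $m_k$, this is equivalent to $m_k/\log k\to\infty$.*
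2. *If $m_k=\lceil(k+1)^a\rceil$ with $0<a<1$, then $x_k\to x^*$ almost surely if and only if $\mathbb E\|V\|^{1+1/a}<\infty$.*

*Proof.* In part 1, Chernoff's bound shows that the series condition implies (S), and (14) is the converse. The series condition holds if $m_k/\log k\to\infty$. For nondecreasing sizes, (S) gives $\log k\le\log N(m_k)=o(m_k)$.

In part 2, the number of indices with $m_k=m$ is of order $m^{1/a-1}$ for large $m$. Let $S_m$ be the partial sums of centered i.i.d. real variables and let $p>1$. By Baum and Katz (1965), $\sum_mm^{p-2}\mathbb P(|S_m|>\epsilon m)$ is finite for all $\epsilon>0$ if and only if the $p$-th absolute moment is finite. Apply this to each coordinate with $p=1+1/a$. ∎

## 6. Convergence Rates of SA-BFGS

Superlinear contraction transfers the accuracy of the sampled minimizers to the iterates.

**Theorem 6.1.** *Suppose that Assumptions 1–3 hold.*

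1. *If $\sum_k1/m_k<\infty$, or if Assumption 4 and (S) hold, then almost surely*
$$\limsup_k\|x_k-x^*\|^{1/k}\le\limsup_km_k^{-1/(2k)},$$
*with equality when $\Sigma\ne0$.*
2. *Suppose that $\Sigma\succ0$, $\mathbb Ee^{a\|V\|}<\infty$ for some $a>0$, $m_k/\log k\to\infty$, and $m_{k+1}=O(m_k)$. Then almost surely*
$$\limsup_k\frac{m_k}{\log k}\big(F(x_{k+1})-F(x^*)\big)=\lambda_{\max}\big(G(x^*)^{-1}\Sigma\big).$$
3. *In addition to the hypotheses of part 2, suppose that $m_k$ is nondecreasing, $m_{2k}=O(m_k)$ and $m_k=o(k)$. Then almost surely*
$$Q_k+\|B_k-G(x^*)\|=O\Big(\sqrt{\log k/m_k}\Big).$$

*Proof.* In every case, $x_k\to0$, $\tau_k\to0$ and $Q_k\to0$ almost surely. Put $z_k=\|x_k\|$ and $b_k=\|g_k(0)\|$. We have $\|x_k^*\|\le b_k/\ell\to0$, so $G_k(\cdot)=I+o(1)$ on the segment from $0$ to $x_k^*$. Thus $x_k^*=-g_k(0)+o(b_k)$, and
$$x_{k+1}=-g_k(0)+o(z_k+b_k). \tag{15}$$

For part 1, (15) gives $z_{k+1}\le o(1)z_k+2b_k$ and $b_k\le2z_{k+1}+z_k$ for large $k$. For every $\nu>0$, therefore, $z_k=O(\nu^k)$ if and only if $b_k=O(\nu^k)$. Hence $\limsup z_k^{1/k}=\limsup b_k^{1/k}$. By Chebyshev's inequality and Borel–Cantelli, $b_k\le k/\sqrt{m_k}$ for all large $k$, which gives the upper bound.

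If $\Sigma\ne0$, the central limit theorem shows that the independent events $\{b_k>m_k^{-1/2}\}$ eventually have probabilities bounded away from zero. They occur infinitely often along a subsequence attaining $\limsup m_k^{-1/(2k)}$. This gives equality.

For part 2, put $w_k=\sqrt{2\log k/m_k}$. We first derive the law of the logarithm for independent averages, as in Hu and Weber (1992). Consider centered i.i.d. variables with unit variance and an exponential moment. Cramér's theorem (Petrov, 1975, Chapter VIII) gives $\log\mathbb P(S_m>t\sqrt m)\sim-t^2/2$ when $t\to\infty$ and $t=o(\sqrt m)$. For a unit vector $u$ and $\nu>0$, it follows that
$$\mathbb P\Big(u^Tg_k(0)>\nu w_k\sqrt{u^T\Sigma u}\Big)=k^{-\nu^2+o(1)}.$$
The two Borel–Cantelli lemmas give $\limsup u^Tg_k(0)/w_k=\sqrt{u^T\Sigma u}$. Taking increasingly fine finite nets of the sphere, we obtain $\limsup b_k/w_k=\sqrt{\lambda_{\max}(\Sigma)}$.

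Since $w_{k-1}/w_k$ is bounded, (15) gives $z_{k+1}/w_k\le o(1)z_k/w_{k-1}+O(1)$. Thus $z_k=O(w_k)$, and $x_{k+1}=-g_k(0)+o(w_k)$. Part 2 follows from $\Delta_{k+1}=(\frac12+o(1))z_{k+1}^2$ after undoing the change of variables.

For part 3, Bernstein's inequality and (5) give $\mathbb P_k(X_k>t)\le Ce^{-cm_kt}$ for all $t\ge0$. In particular, $X_k=O(\log k/m_k)$ almost surely. For each large $k$, use the construction of Section 4 with
$$\tilde X_i=X_i,\qquad J=[\lceil k/2\rceil,k],\qquad\lambda=bm_k,\qquad\delta=2\log k/\lambda.$$
The sample sizes on $J$ are comparable to $m_k$. By (6), $\lambda$ is admissible throughout $J$ for a small constant $b>0$ independent of $k$. Lemmas 4.5 and 4.4 give
$$\mathbb P\Big(\max_{j\in J}\sum_{i=j}^kY_i>\delta\Big)\le\frac{2e^{2M}}{k^2},\qquad\mathbb P\Big(\sum_{i\in J}Y_i>-1\Big)\le e^{b(m_k-k/2)}.$$
Both bounds are summable in $k$. By Theorem 4.1's hypothesis $\sum_k1/m_k=\infty$, which holds here, Theorem 5.1 gives $W_k\to0$ almost surely. Hence (10) yields $W_{k+1}\le3\delta=O(\log k/m_k)$ for all large $k$. Apply (9) and Lemma 3.5. ∎

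The hypotheses of Zhou et al. (2017) imply that $V$ is bounded and $m_k^{1/k}\to\infty$, so part 1 contains their theorem. Under Assumptions 1–4, part 1 and Theorem 5.1 also show that this growth is necessary for $\|x_k-x^*\|$ to decay R-superlinearly. Convergence with superlinear contraction requires only (S).
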